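# Learning from quantum labels without shot noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network may be trained on examples whose labels are quantum states, and then asked to output new labels as quantum states. We determine the optimal error for this task when the labels are pure, one copy of each is given, the inputs are uniform on a $d$-dimensional torus, and the label function has Hölder smoothness $s$. Suppose there are $n$ training examples and a batch of $m$ test inputs, and all inputs are known classically. If $m/n$ is bounded by a constant below one, the minimax infidelity has order $n^{-2s/d}$, the rate of interpolation from exact values. If $m/n$ exceeds a constant above one, or if the labels are measured, it has order $n^{-2s/(2s+d)}$, the rate of regression with noise. For analytic label functions, $\mathrm{polylog}(1/\epsilon)$ examples suffice for error $\epsilon$ below this threshold, while measuring the labels requires $\Omega(1/\epsilon)$. If the inputs are unknown real product states, given in $k$ copies each, the Hölder error below the threshold is $n^{-2s/d}+k^{-s}$, up to an arbitrarily small power of $k$. Tomography cannot do better than order $n^{-2s/(2s+d)}+1/k$.

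## I. Introduction

The error of a learning machine depends on whether its labels are noisy. From $n$ noisy values, a function of $d$ variables with smoothness $s$ can be learned to squared error $n^{-2s/(2s+d)}$, and no faster [1]. From exact values the rate is $n^{-2s/d}$ [2,3].

Zhao *et al.* [4] built quantum neural networks for data in which inputs and labels are both quantum states. Their aim was to predict new labels directly, without reconstructing the data by tomography. A pure quantum label lies between the two classical cases, because it is exact but every reading of it is noisy. The training procedure of Ref. [4] ends in classical parameters, so it has to read the labels. We ask which rate governs the task itself.

Several related problems have been studied. Ref. [5] learns a classical hypothesis from single-copy quantum labels. Ref. [6] finds the limits of quantum metrology for estimating a smooth function. Ref. [7] shows that measuring first is optimal for learning a unitary, whereas Refs. [8,9] use quantum memory to emulate unitaries and rotations. Ref. [10] proves that quantum learners reduce to measuring ones as the number of test inputs tends to infinity, as cloning machines do [11]. Recently, Li *et al.* [12] separated coherent from measurement-based inference in three tasks with identical copies, and asked how large the gain can be more generally. To our knowledge, the optimal rates for predicting quantum labels were not known, nor was the number of predictions at which the gain disappears.

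Our starting point is the task of Ref. [4] with one copy of each label. For $n$ examples and a batch of $m$ test inputs, all classically known and uniformly distributed, we prove the following minimax infidelities. Here $\rho$ is fixed and $b>0$ depends only on $d$.

| Learner | Smoothness $s$ | Analytic |
|---|---|---|
| Coherent, $m\le\rho n$, $\rho<1$ | $\asymp n^{-2s/d}$ | $O(e^{-n^b})$ |
| Coherent, $m\ge\rho n$, $\rho>1$ | $\asymp n^{-2s/(2s+d)}$ | $\Omega(1/n)$ |
| Measuring the labels, any $m$ | $\asymp n^{-2s/(2s+d)}$ | $\Omega(1/n)$ |

Thus quantum labels behave as exact data, up to a sharp threshold of one prediction per label. We then treat inputs that are themselves unknown product states.

Our construction draws on earlier ideas. Quantum-to-quantum Bernoulli factories compute rational functions of amplitudes by postselection [13,14]. The Gram matrix criterion for transforming pure states is in Ref. [15]. A rough estimate followed by a coherent conversion is used in Ref. [16], with vanishing error, for identical copies. Adapting local interpolation to the gaps in a random sample follows Ref. [3]. The new ingredient is a deterministic conversion of nonidentical labels that has arbitrarily high order of accuracy and wastes an arbitrarily small fraction of them.

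Section II defines the task. Section III constructs the conversion layer, and Section IV builds the learner from it. Section V treats unknown inputs, Section VI gives the lower bounds, and Section VII concludes. The proofs are in the appendices.

**Notation.** A nonzero vector stands for the state obtained by normalizing it, and $(1,w)$ means $|0\rangle+\sum_{l\ge1}w_l|l\rangle$. We write $\Delta(\sigma,\sigma')=\sqrt{1-\mathrm{Fid}(\sigma,\sigma')}$, where Fid is the squared fidelity, so that $\Delta^2$ is the infidelity. The function $\Delta$ is a metric, contracts under channels and dominates the trace distance [17]. Its square is subadditive on tensor products, and $\Delta((1,w),(1,w'))\le|w-w'|$. The order $\preceq$ is the positive semidefinite order. Positive constants $c,C$ may depend on the dimensions, the function class, $\rho$ and $\delta$, but never on $n,m,k$ or the label function.

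## II. The learning task

Fix $d\ge1$ and $D\ge2$, and let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. A label function assigns to $x\in\mathbb T^d$ a pure state $|F(x)\rangle\in\mathbb C^D$, with projector $P(x)$. We consider two classes.

* The *Hölder class* has parameters $s,L>0$. With $t=\lceil s\rceil-1$, the partial derivatives of $P$ of orders $1,\dots,t$ have norm at most $L$. Those of order $t$ are Hölder continuous with exponent $s-t$ and constant $L$.
* The *analytic class* consists of the functions for which $P$ extends holomorphically to a fixed complex strip around $\mathbb T^d$, with norm at most a fixed $L\ge1$.

The networks of Ref. [4] give examples. Take networks of a fixed size whose inner products keep a fixed distance from the singular points $\pm1,\pm i$ of the activation. Their outputs, as functions of the rescaled input angles, lie in an analytic class.

**Definition 1.** Let $x_1,\dots,x_n,y_1,\dots,y_m$ be independent and uniform on $\mathbb T^d$. A *learner* is told these points and receives one copy of each $|F(x_i)\rangle$. It applies a channel that outputs $m$ registers, with reduced states $\sigma_1,\dots,\sigma_m$. Its risk is

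$$
\mathbb E\,\frac1m\sum_{j=1}^m\big(1-\langle F(y_j)|\sigma_j|F(y_j)\rangle\big).
$$

We write $R(n,m)$ for the infimum over learners of the largest risk in the class.

A learner is *measure-first* if it measures the labels and prepares its output from the outcome. The measurement may be joint and may depend on all the inputs. We write $R^{\rm mf}(n,m)$ for the corresponding minimax risk. Any training procedure that turns the labels into classical weights is measure-first.

## III. Construction of the transfer layer

We begin with the simplest case of interpolation without shot noise.

**Example.** Apply the contraction $|0\rangle\langle00|+\frac12|1\rangle(\langle01|+\langle10|)$ to the qubits $(1,w_1)\otimes(1,w_2)$. When it succeeds, the output is exactly $(1,(w_1+w_2)/2)$, although neither amplitude has been learned. This is a Bernoulli factory [13]. It uses two labels for one prediction, and it sometimes fails.

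To reach the threshold we convert a whole block of labels at once. Let $\ell_1,\dots,\ell_N,\ell'_1,\dots,\ell'_M$ be linear maps from $\mathbb C^q$ to finite-dimensional Hilbert spaces. For $z\in\mathbb C^q$ put

$$
u(z)=\bigotimes_{i=1}^N(1,\ell_iz),\qquad v(z)=\bigotimes_{j=1}^M(1,\ell'_jz),
$$

$$
A=\sum_i\ell_i^\dagger\ell_i,\qquad B=\sum_j\ell_j'^\dagger\ell'_j .
$$

**Theorem 1.** Let $0<\kappa\le1$ and let $r\ge1$ be an integer. Assume that

$$
B+\kappa I\preceq A\preceq2I,\qquad \|\ell_i\|^2,\ \|\ell'_j\|^2\le\frac{\kappa^2}{4r^2}\quad\text{for all }i,j. \tag{1}
$$

Then there is a channel $\Phi$, independent of $z$, such that for all $|z|\le1$,

$$
\Delta\big(\Phi(u(z)),v(z)\big)\le100\,(r+2)\,|z|^{r+1}.
$$

We call $\Phi$ a *transfer layer*. Its proof is in Appendix A. The inequality $B\preceq A$ is the condition under which passive linear optics could perform the conversion on coherent states. The theorem shows that a margin $\kappa$ absorbs the difference between optical modes and finite-dimensional labels, up to order $r$. The bound does not depend on $q$, $N$ or $M$.

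## IV. Training process

Fix $0<\rho<1$, assume $m\le\rho n$, and put $\kappa=(1-\rho)/5$. The learner has a polynomial degree $t$, an order $r$ and a starting cube size. These are specified in Appendix B.

**Step 1. Rough estimate.** Measure the first $\lceil\kappa n\rceil$ labels with a fixed informationally complete measurement. Linear inversion gives bounded Hermitian matrices $Z_i$ with $\mathbb E[Z_i\mid x_i]=P(x_i)$.

Divide the torus into dyadic cells of side $H$, where $\frac12n^{-1/(2d)}<H\le n^{-1/(2d)}$. In each cell, average the $Z_i$ and take the nearest pure state. Rotate the unmeasured labels in that cell by a unitary that takes this state to $|0\rangle$. They now have the form $(1,w(x_i))$, where $w$ is small with high probability.

**Step 2. Choice of blocks.** For a dyadic cube $\Omega$ of side $h$, put $\mu=nh^d$. Let $\varphi_1=1,\varphi_2,\dots$ be the tensor Legendre polynomials of degree at most $t$ in each variable, orthonormal for the uniform probability on $\Omega$. They satisfy

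$$
\sum_l\varphi_l(x)^2\le\Lambda:=(t+1)^{2d}\qquad(x\in\Omega).
$$

For $z=(z_l)$ with $z_l\in\mathbb C^{D-1}$, define

$$
p_z(x)=\mu^{-1/2}\sum_l\varphi_l(x)z_l .
$$

Put $\ell_iz=p_z(x_i)$ for the unmeasured examples in $\Omega$, and $\ell'_jz=p_z(y_j)$ for the test inputs in $\Omega$. Call $\Omega$ *good* if $B+\kappa I\preceq A\preceq2I$. Since $\|\ell_i\|^2,\|\ell'_j\|^2\le\Lambda/\mu$, a good cube satisfies (1) whenever

$$
\mu\ge\mu_0:=4r^2\Lambda/\kappa^2 .
$$

If any cube of the starting size is bad, give up. Otherwise, split a cube whenever all its $2^d$ children are good and have $\mu\ge\mu_0$. The cubes that remain unsplit are the *blocks*. They partition the torus, and all of them are good.

**Step 3. Prediction.** Apply the transfer layer in each block, and undo the rotation of Step 1 on its outputs.

The unmeasured labels serve as the weights of this network. They hold the local Taylor coefficients $z$, which never become classical numbers.

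**Theorem 2.** Fix $0<\rho<1$ and let $m\le\rho n$.

(a) For the Hölder class, $R(n,m)\le Cn^{-2s/d}$.

(b) For the analytic class, $R(n,m)\le C\exp(-n^b)$, where $b>0$ depends only on $d$.

The infidelity of all predictions together is at most the sum of their infidelities. Hence for $s>d/2$ the joint state of all $m$ predictions has expected fidelity tending to one.

## V. Prediction for unknown input states

We now withhold the classical description of the inputs. As in the experiment of Ref. [4], the point $x=(x^1,\dots,x^d)$ is encoded in the real product state

$$
|x\rangle=\bigotimes_{l=1}^dR_Y(2\pi x^l)|0\rangle=\bigotimes_{l=1}^d(\cos\pi x^l,\ \sin\pi x^l).
$$

The learner receives $k$ copies of each $|x_i\rangle$ and each $|y_j\rangle$, and still only one copy of each label. We write $R_k(n,m)$ for the minimax risk. We write $R_k^{\rm tom}(n,m)$ when the learner must measure everything it receives before preparing its output.

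Measuring an input locates it only to within about $k^{-1/2}$. We therefore keep some copies unmeasured and feed them into the layer, which corrects for the remaining displacement coherently.

**Theorem 3.** Fix $0<\rho<1$ and $\delta>0$, and let $m\le\rho n$. For the Hölder class:

(a) If $k\ge n^{2/d+\delta}$, then $R_k(n,m)\le Cn^{-2s/d}$.

(b) For every $k$, $R_k(n,m)\le C(n^{-2s/d}+k^{-s+\delta})$.

The number of copies required in (a) does not depend on $s$. The proof is in Appendix C.

## VI. Optimality and the threshold

**Theorem 4.** For the Hölder class and all sufficiently large $n$, the following hold.

(a) For every $m$, $R(n,m)\ge cn^{-2s/d}$.

(b) For every $m$, $R^{\rm mf}(n,m)\asymp n^{-2s/(2s+d)}$.

(c) If $\rho>1$ is fixed and $m\ge\rho n$, then $R(n,m)\asymp n^{-2s/(2s+d)}$.

(d) $R(n,n)\ge cn^{-4s/(2s+d)}$.

(e) For every $m$ and every $k\ge2$,

$$
R_k(n,m)\ge c\big(n^{-2s/d}+(k\log k)^{-s}\big),
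$$

$$
R_k^{\rm tom}(n,m)\ge c\big(n^{-2s/(2s+d)}+k^{-1}\big).
$$

For the analytic class, the risks in (b) and (c) are at least $c/n$.

The proof is in Appendix D. Theorems 2 and 4 give the table in the introduction. With unknown inputs and $m\le\rho n$, $\rho<1$, Theorems 3 and 4 determine the exponents of both $n$ and $k$. Part (d) shows that the noiseless rate already fails at $m=n$ when $s>d/2$.

## VII. Conclusions

For smooth pure-state labels and uniform inputs, predicting without measuring changes the exponent of the learning curve. With known inputs, error $\epsilon$ needs order $\epsilon^{-d/(2s)}$ examples below the threshold. It needs order $\epsilon^{-1-d/(2s)}$ for any network that turns the labels into classical weights. The gain survives $0.99n$ predictions and is reduced to at most a constant factor by $1.01n$.

The results concern the number of examples, with the dimensions fixed and the test inputs given as a batch. We have not bounded gate counts or treated mixed labels. The exact rate at $m=n$ remains open, as does the gap between $k^{-s+\delta}$ and $(k\log k)^{-s}$.

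## Appendix A: The proof of Theorem 1

A *kernel* is a Hermitian power series $K(z,z')=\sum K_{\mathbf{ab}}\bar z^{\mathbf a}z'^{\mathbf b}$. We write $K\succeq0$ if its coefficient matrix is positive semidefinite. Products of such kernels are again positive semidefinite.

Let $T_rK$ keep the terms with $|\mathbf a|,|\mathbf b|\le r$. This selects a principal submatrix, so it preserves the order. Let $\mathbb B$ be the closed unit ball of $\mathbb C^q$.

**Lemma 1.** Let $u,v$ be holomorphic near $\mathbb B$, with values in finite-dimensional Hilbert spaces. Assume that $\langle v(z),v(z')\rangle\ne0$ on $\mathbb B\times\mathbb B$, and put

$$
J(z,z')=\frac{\langle u(z),u(z')\rangle}{\langle v(z),v(z')\rangle}.
$$

Suppose that $1\le\|u\|\le\Gamma$, $\|v\|\le\Gamma$ and $|J|\le\Gamma$ there. If $T_rJ\succeq0$, then some channel $\Phi$ satisfies

$$
\Delta\big(\Phi(u(z)),v(z)\big)\le(r+2)\Gamma^{3/2}|z|^{r+1}\qquad(z\in\mathbb B).
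$$

*Proof.* Factor $T_rJ=\langle\chi(z),\chi(z')\rangle$, where $\chi$ is a vector-valued polynomial. Each bihomogeneous part of $J$ is a Fourier coefficient of $J(e^{i\theta}z,e^{i\theta'}z')$, so it is bounded by $\Gamma$. Hence $\|\chi\|^2\le(r+1)^2\Gamma$ on $\mathbb B$.

The kernels of $u$ and of $v\otimes\chi$ have the same truncation $T_r$. Their Taylor coefficients of degree at most $r$ therefore have the same Gram matrix. After enlarging the space of $\chi$ if necessary, we obtain an isometry $V$ on the whole input space that maps the first family of coefficients to the second.

The holomorphic function $Vu-v\otimes\chi$ vanishes to order $r+1$ at zero and is bounded by $(r+2)\Gamma^{3/2}$ on $\mathbb B$. The Schwarz lemma on each complex line gives

$$
\|Vu(z)-v(z)\otimes\chi(z)\|\le(r+2)\Gamma^{3/2}|z|^{r+1}.
$$

Let $\Phi$ apply $V$ and discard the space of $\chi$. Its infidelity is the squared norm of the component of $Vu/\|u\|$ orthogonal to $v$ in the first factor. Since $\|u\|\ge1$, the claim follows. ∎

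**Lemma 2.** Under (1), the product states $u,v$ of Section III satisfy the hypotheses of Lemma 1 with $\Gamma=e^3$. Moreover, with $S=\langle z,z'\rangle$,

$$
T_rJ\succeq\frac12\sum_{l=0}^r\frac{\kappa^lS^l}{l!}. \tag{A1}
$$

*Proof.* Put $\lambda=\kappa^2/(4r^2)$, $\tau_i=\langle\ell_iz,\ell_iz'\rangle$ and $\tau'_j=\langle\ell'_jz,\ell'_jz'\rangle$. Then $J=\prod_i(1+\tau_i)/\prod_j(1+\tau'_j)$, so

$$
\log J=\langle z,(A-B)z'\rangle+E,\qquad
E=\sum_{l\ge2}\frac{(-1)^{l-1}}{l}\Big(\sum_i\tau_i^l-\sum_j\tau_j'^{\,l}\Big).
$$

On $\mathbb B\times\mathbb B$ we have $|\tau_i|\le\lambda\le1/4$ and $\sum_i|\tau_i|\le2$, and likewise for the $\tau'_j$. Thus no factor vanishes, $|E|\le2/3$ and $|J|\le e^3$. Also $1\le\|u\|^2,\|v\|^2\le e^2$.

As kernels, $0\preceq\tau_i\preceq\lambda S$ and $\sum_i\tau_i\preceq2S$. Therefore $0\preceq\sum_i\tau_i^l\preceq2\lambda^{l-1}S^l$, and the same holds for the $\tau'_j$. It follows that

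$$
-G\preceq E\preceq G,\qquad G=\sum_{l\ge2}\lambda^{l-1}S^l .
$$

Two-sided bounds of this kind can be multiplied, because

$$
2(GG'\pm EE')=(G+E)(G'\pm E')+(G-E)(G'\mp E').
$$

So $E^l\succeq-G^l$ for every $l\ge1$, and $e^E\succeq2-e^G$. Hence

$$
W:=e^{\kappa S}e^E\succeq e^{\kappa S}(2-e^G).
$$

The right side is a power series in the single variable $S$. Write $e^G-1=\sum_ig_iS^i$, where $g_i\ge0$. For $l\le r$, the coefficient of $S^l$ is

$$
\frac{\kappa^l}{l!}-\sum_{i\le l}g_i\frac{\kappa^{l-i}}{(l-i)!}
\ \ge\ \frac{\kappa^l}{l!}\Big(1-\sum_ig_i(r/\kappa)^i\Big)
=\frac{\kappa^l}{l!}\big(2-e^{G(r/\kappa)}\big).
$$

Now $G(r/\kappa)=\lambda(r/\kappa)^2/(1-\lambda r/\kappa)\le1/3$, and $e^{1/3}<3/2$. So $T_rW$ dominates the right side of (A1).

Finally, $J=(1+K)W$ with $K=e^{\langle z,(A-B-\kappa I)z'\rangle}-1\succeq0$. Thus

$$
T_rJ=T_rW+T_r(K\,T_rW)\succeq T_rW.\qquad∎
$$

Theorem 1 follows from the two lemmas, since $e^{9/2}<100$.

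## Appendix B: The proof of Theorem 2

We may assume that $n$ is large. A star denotes the concentric cube with three times the side. Put

$$
\beta=\min\{1/5,\ \min(s,1)/(2d)\},
$$

taking $s=1$ in this formula for the analytic class.

**Lemma 3.** Except with probability $Ce^{-cn^{1/10}}$, the following holds for every cell $U$ of Step 1. The rotated label function equals $(1,w(x))$ on $U^*$, with $|w|\le Cn^{-\beta}$. In the Hölder case, $w$ has Hölder norm of order $s$ at most $C$. In the analytic case, $w$ is holomorphic and bounded by $C$ on a polydisc of fixed radius about each point of $U$.

*Proof.* By the Chernoff bound, every cell contains at least $c\sqrt n$ measured examples, except with probability $Ce^{-c\sqrt n}$. Condition on the inputs. By Hoeffding's inequality, in every cell the average of the $Z_i$ is within $n^{-1/5}$ of the average of the $P(x_i)$, except with probability $Ce^{-cn^{1/10}}$.

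The projector $P$ varies by at most $CH^{\min(s,1)}$ on $U^*$. So the chosen pure state is within $Cn^{-\beta}$ of $P(x)$ throughout $U^*$. In the rotated basis, $P_{00}\ge3/4$ on $U^*$ and $w_l=P_{l0}/P_{00}$. This gives the bound on $|w|$ and the Hölder bound. In the analytic case, Cauchy's estimates keep $|P_{00}|\ge1/2$ on a polydisc of fixed radius. ∎

**Lemma 4.** For every cube with $\mu\ge\mu_0$ and every $j$,

$$
\Pr(\Omega\text{ is bad}\mid y_j)\le4\Lambda\,e^{-c\mu/\Lambda^2}.
$$

A good cube contains at most $2\mu$ unmeasured examples and at most $2\mu$ test inputs.

*Proof.* Omit the identity factor on $\mathbb C^{D-1}$. Then $A=\mu^{-1}\sum_i\varphi(x_i)\varphi(x_i)^T$, summed over the unmeasured examples in $\Omega$. This matrix has $\sqrt\Lambda$ rows, and $(1-2\kappa)I\preceq\mathbb EA\preceq I$.

Write $B=B'+B''$, where $B''$ is the contribution of $y_j$. Then $\|B''\|\le\Lambda/\mu\le\kappa/2$ and $\mathbb EB'\preceq\rho I=(1-5\kappa)I$. So the cube is good if $A$ and $B'$ are within $\kappa/2$ of their means.

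Each entry of $\mu A$ or $\mu B'$ is a sum of independent terms bounded by $\Lambda$, with total variance at most $\mu\Lambda$. Bernstein's inequality at deviation $\kappa\mu/(2\sqrt\Lambda)$ and a union bound over the entries give the first claim.

Since $\varphi_1=1$, the two counts are $\mu A_{11}$ and $\mu B_{11}$. This gives the second claim. ∎

*Proof of Theorem 2(a).* Take $t=\lceil s\rceil-1$ and a fixed $r\ge1$ with $\beta(r+1)\ge2s/d$. Then $\Lambda$ and $\mu_0$ are constants. Start Step 2 from the dyadic cubes with $\log^2n\le\mu<2^d\log^2n$. Each lies inside a cell of Step 1.

By Lemmas 3 and 4, the probability that the rough estimate fails or the learner gives up is smaller than any power of $1/n$. Exclude these events.

In a block $\Omega$, let $p_z$ be the Taylor polynomial of $w$ of total degree $t$ at the center. Then

$$
|w-p_z|\le Ch^s\quad\text{on }\Omega^*. \tag{B1}
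$$

Orthonormality gives

$$
|z|^2\le\mu\sup_\Omega|p_z|^2\le C\mu(n^{-\beta}+h^s)^2\le n^{-\beta}. \tag{B2}
$$

By (B1) and subadditivity, the actual labels in the block are within distance $C\sqrt\mu\,h^s$ of $u(z)$. The desired predictions are equally close to $v(z)$. By Theorem 1 and the triangle inequality, every prediction in the block has infidelity at most

$$
C\big(\mu h^{2s}+|z|^{2r+2}\big)\le C\mu^{1+2s/d}\,n^{-2s/d}. \tag{B3}
$$

Fix $j$. If the block containing $y_j$ has $\mu\ge2^d\mu_0$, then one of its children is bad. Given $y_j$, Lemma 4 shows that this happens at a specified size with probability at most $Ce^{-c\mu}$. After increasing $C$, the same bound covers the one smaller size.

The possible values of $\mu$ form a geometric progression with ratio $2^d$, and all are at least $\mu_0$. The expectation of (B3) is therefore at most

$$
Cn^{-2s/d}\sum_\mu\mu^{1+2s/d}e^{-c\mu}\le Cn^{-2s/d}.\qquad∎
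$$

*Proof of Theorem 2(b).* Put $b=\beta/(8d)$ and $t=r=\lceil n^b\rceil$. Use the dyadic cubes with $n^\beta\le\mu<2^dn^\beta$ as blocks, without splitting them.

We have $\Lambda\le Cn^{\beta/4}$ and $\mu_0\le Cn^{\beta/2}\le\mu$. By Lemmas 3 and 4, the total failure probability is at most

$$
Ce^{-cn^{1/10}}+Cn^2e^{-cn^{\beta/2}}\le Ce^{-n^b}.
$$

Here $h\le Cn^{-\beta}$. Cauchy's estimates bound the Taylor remainder of $w$ on a block by $C(Ch)^{t+1}\le Cn^{-\beta}e^{-t}$. As in (B2), $|z|^2\le Cn^{-\beta}\le e^{-2}$. The argument for (B3) now gives infidelity at most $C(\mu+r^2)e^{-2t}\le Ce^{-n^b}$. ∎

## Appendix C: The proof of Theorem 3

*Proof of (a).* Assume that $n$ is large. Keep $k'=\lceil n^{2/d+\delta/2}\rceil\le k/2$ copies of each input. Measure the other copies in the Pauli $X$ and $Z$ bases to obtain an estimate $\hat x$.

Before measuring, rotate these copies by a known uniformly random shift, and subtract that shift from the estimate. The error is then independent of $x$, so all the estimated points are independent and uniform. By Hoeffding's inequality, except with probability $Cne^{-cn^{\delta/4}}$, every coordinate of every error $\xi=x-\hat x$ has size at most $n^{-1/d-3\delta/8}$.

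Run Steps 1 and 2 as in the proof of Theorem 2(a), using the estimated points. This time choose $r\ge1$ with

$$
\beta'(r+1)\ge2s/d,\qquad\beta'=\tfrac12\min(\beta,\delta/4).
$$

Each true point lies in the starred version of its assigned cell and block. Lemmas 3 and 4 and the bounds (B1) and (B2) therefore remain valid. It remains to construct the layer in each block.

Rotate each retained input qubit back by its estimated angle. It becomes $(1,\alpha/\sqrt{k'})$, where

$$
\xi=\xi(\alpha)=\pi^{-1}\arctan(\alpha/\sqrt{k'}),\qquad|\alpha|\le Cn^{-\delta/8}.
$$

Collect $z$ and the amplitudes $\alpha$ of all training and test inputs in the block into one vector $\zeta\in\mathbb C^q$. Then $q=O(\log^2n)$, and the true parameter satisfies $|\zeta|^2\le n^{-\beta'}$. For complex $\zeta\in\mathbb B$, define

$$
u(\zeta)=\bigotimes_i\big(1,p_z(\hat x_i+\xi(\alpha_i))\big)\otimes\bigotimes_\alpha(1,\alpha/\sqrt{k'})^{\otimes k'},
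$$

$$
v(\zeta)=\bigotimes_j\big(1,p_z(\hat y_j+\xi(\alpha'_j))\big).
$$

Here $\alpha_i$ and $\alpha'_j$ are the vectors of amplitudes belonging to $x_i$ and $y_j$, and $\xi$ acts coordinatewise. The second product in $u$ runs over all amplitudes of both kinds.

Let $u^0,v^0$ be the same expressions with $\xi$ replaced by zero. These are product states of the form in Section III, with matrices $A\oplus I$ and $B\oplus0$. They satisfy (1), so their kernel $J^0$ obeys Lemma 2. The matrix on the right of (A1) is diagonal, with entries $\kappa^{|\mathbf a|}/(2\,\mathbf a!)$. Hence the coefficient matrix of $T_rJ^0$ is at least $\kappa^r/(2\,r!)$ times the identity.

We compare $J$ with $J^0$. On $\mathbb B$ we have $|\xi|/h\le Cn^{-\delta/4}$, because $h\ge n^{-1/d}$. Since the degree $t$ is fixed, each value of $p_z$ has size $O(\mu^{-1/2})$ and is displaced by $O(\mu^{-1/2}n^{-\delta/4})$.

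Each of the at most $4\mu$ label factors in the two kernels thus changes by a relative amount $O(\mu^{-1}n^{-\delta/4})$. Consequently,

$$
J=J^0\big(1+O(n^{-\delta/4})\big)\quad\text{on }\mathbb B\times\mathbb B,
$$

and the boundedness and nonvanishing hypotheses of Lemma 1 hold with $\Gamma=2e^3$.

Cauchy's estimates on the polydisc of radius $q^{-1/2}$ bound every coefficient of $T_r(J-J^0)$ by $Cq^rn^{-\delta/4}$. This matrix has at most $(q+1)^r$ rows, so its norm tends to zero. Hence $T_rJ\succeq0$ for large $n$.

Lemma 1 now gives a channel, determined by the estimated points, whose infidelity on $u(\zeta)$ is at most $C|\zeta|^{2r+2}\le Cn^{-2s/d}$. At the true parameter, (B1) puts the actual input and the desired output within $C\sqrt\mu\,h^s$ of $u(\zeta)$ and $v(\zeta)$. So the final bound in (B3) holds again, and we sum over block sizes as before. ∎

*Proof of (b).* Choose $\delta'>0$ such that $\nu=2/d+\delta'$ satisfies $2s/(d\nu)\ge s-\delta$. If $k\ge n^\nu$, apply (a).

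Otherwise put $n_0=\lfloor k^{1/\nu}/2\rfloor$. We may assume that $n_0$ is large, since the risk never exceeds one. Divide the training and test sets as evenly as possible into $\lfloor n/n_0\rfloor$ groups. Each group has between $n_0$ and $2n_0$ examples, and at most $(1+\rho)/2$ times as many test inputs. Part (a) applies to every group and gives risk $Cn_0^{-2s/d}\le Ck^{-s+\delta}$. ∎

## Appendix D: The proof of Theorem 4

We combine Assouad's method [18] with a two-state cloning bound of the kind used in Ref. [19].

Fix a nonzero smooth function $g$, supported inside the unit cube, with $0\le g\le1$. Divide the torus into cubes $\Omega$ of side $h$, and let $g_\Omega$ be $g$ rescaled to $\Omega$. For a string $\omega$ containing one bit per cube, put

$$
|F_\omega(x)\rangle=\cos f_\omega(x)\,|0\rangle+\sin f_\omega(x)\,|1\rangle,\qquad
f_\omega=\gamma\sum_\Omega\omega_\Omega g_\Omega,\qquad\gamma=c_0h^s .
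$$

Derivatives of the projector of order $1\le l\le\lceil s\rceil$ are $O(c_0h^{s-l})$, and the projector itself varies by $O(\gamma)$. These functions therefore belong to the Hölder class if $c_0\le1/4$ is small enough.

We average over uniform $\omega$, pairing each $\omega$ with the string $\omega'$ obtained by flipping the bit of one cube $\Omega$. For any state $\sigma$ and any $y\in\Omega$, the triangle inequality gives

$$
\Delta(\sigma,F_\omega(y))^2+\Delta(\sigma,F_{\omega'}(y))^2\ge\tfrac12\sin^2(\gamma g_\Omega(y)). \tag{D1}
$$

Define

$$
X=-\sum_i\log\cos^2(\gamma g_\Omega(x_i)),\qquad Y=-\sum_j\log\cos^2(\gamma g_\Omega(y_j)).
$$

The two training states have squared overlap $e^{-X}$. The two products of desired predictions in $\Omega$ have squared overlap $e^{-Y}$.

**Part (a).** Take $1/h=\lceil(2n)^{1/d}\rceil$. With probability at least $1/2$, the cube containing $y_j$ has no training input. Flipping its bit then leaves the output unchanged. Averaging (D1) gives risk at least $c\gamma^2\asymp n^{-2s/d}$.

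**Part (b).** For parts (b)–(d), take $1/h=\lceil n^{1/(2s+d)}\rceil$. Then $c\le nh^d\gamma^2\le c_0^2$, so $c\le\mathbb EX\le1/8$.

For the cube containing $y_j$, we have $X\le1/4$ with probability at least $1/2$. In that case, the outcome distributions of any measurement under $\omega$ and $\omega'$ have total variation distance at most $\sqrt{1-e^{-X}}\le1/2$. Integrate (D1) against their common part. This gives risk at least $c\gamma^2\asymp n^{-2s/(2s+d)}$.

For the upper bound, measure every label as in Step 1. Let $e_l$ be a real orthonormal basis of the piecewise polynomials of degree $\lceil s\rceil-1$ on this grid, and put

$$
\hat P(y)=\sum_l\Big(\frac1n\sum_ie_l(x_i)Z_i\Big)e_l(y).
$$

There are $O(h^{-d})$ basis functions, and each coefficient has variance $O(1/n)$. In Frobenius norm,

$$
\mathbb E\int\|\hat P-P\|^2\le C(h^{2s}+h^{-d}/n).
$$

Output the pure state whose projector is nearest to $\hat P(y_j)$. Its infidelity is at most $2\|\hat P(y_j)-P(y_j)\|^2$, which proves the upper bound.

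**Part (c).** The upper bound follows from (b). For the lower bound, note that $R(n,m)$ is nondecreasing in $m$: a learner can generate extra test inputs, shuffle them in, and discard their predictions. We may therefore take $m=\lceil\rho n\rceil$.

Given the inputs, let $\mathcal E_\Omega(\omega)$ be the sum of the infidelities of the predictions in $\Omega$. By the union bound for commuting projectors, it bounds their joint infidelity. Contraction of $\Delta$ and the triangle inequality give

$$
\sqrt{\mathcal E_\Omega(\omega)}+\sqrt{\mathcal E_\Omega(\omega')}\ \ge\ \sqrt{1-e^{-Y}}-\sqrt{1-e^{-X}}. \tag{D2}
$$

We have $\mathbb EY=(m/n)\,\mathbb EX$ and $c\le\mathbb EX\le1/8$, while both variances are $O(\gamma^2)$. So the right side of (D2) exceeds a positive constant with probability at least $1/2$. Summing over the $h^{-d}$ cubes gives risk at least $ch^{-d}/m\asymp n^{-2s/(2s+d)}$.

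**Part (d).** When $m=n$, the difference $Y-X$ is a sum of $n$ independent symmetric terms of size $O(\gamma^2)$. Its variance has order $nh^d\gamma^4\asymp\gamma^2$. By the central limit theorem, $Y-X\ge c\gamma$ with probability at least $1/3$.

Also, $X$ and $Y$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Thus the right side of (D2) is at least $c\gamma$ with probability at least $1/4$. The risk is at least $c\gamma^2h^{-d}/n\asymp n^{-4s/(2s+d)}$.

**Analytic class.** Repeat the lower bounds in (b) and (c) with one cube, $g\equiv1$ and $\gamma=c_0/\sqrt n$. The label functions are then constant, and both arguments give $c/n$.

**Part (e).** A learner that knows the inputs can prepare their copies. So $R_k\ge R$ and $R_k^{\rm tom}\ge R^{\rm mf}$, which gives the terms in $n$.

For the terms in $k$, fix one label function $(\cos f,\sin f)$ with

$$
f(x)=\gamma\cos(2\pi\nu x^1),\qquad\gamma=c_0\nu^{-s},
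$$

where $\nu$ is a positive integer. It belongs to the Hölder class for small $c_0$. Write $y=y_j^1$. Averaging over all other data turns the learner into a channel from $k$ qubits to a state $\sigma(y)$.

Up to a phase, these $k$ qubits are in the state $\sum_l\sqrt{p_l}\,e^{2\pi ily}|l\rangle$ in a suitable orthonormal basis, where $p_l=2^{-k}\binom kl$. The Fourier coefficient of their density matrix at frequency $\nu$ has trace norm

$$
\sum_l\sqrt{p_lp_{l+\nu}}\le2\Big(\sum_{|l-k/2|\ge\nu/2}p_l\Big)^{1/2}\le3e^{-\nu^2/(4k)},
$$

by the Cauchy–Schwarz and Hoeffding inequalities. Channels contract the trace norm, so the same bound holds for the corresponding coefficient of $\sigma_{01}(y)$.

The coefficient of $P_{01}(y)=\frac12\sin2f$ is $\gamma/2+O(\gamma^3)\ge\gamma/4$. Take $\nu=\lceil C\sqrt{k\log k}\,\rceil$ with $C$ large enough that $3e^{-\nu^2/(4k)}\le\gamma/8$. Since $|\sigma_{01}-P_{01}|\le\Delta(\sigma,F)$, the mean of $\Delta$ is at least $\gamma/8$. The risk is therefore at least $\gamma^2/64\asymp(k\log k)^{-s}$.

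For a learner that measures everything, take $\nu=1$ and compare $y$ with $y+\eta$, where $\eta=1/(2\pi\sqrt k)$. The two $k$-copy states are within distance $1/2$. As in (b), the two expected infidelities sum to at least $\frac14\sin^2(f(y+\eta)-f(y))$. Averaging over $y$ gives risk at least $c/k$. ∎
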